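# A Sharp Efficiency Guarantee for Cluster-Robust Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-Robust PPI++ adjusts prediction-powered inference for dependence within clusters, but its point estimate still pools the labels. It never uses a labeled unit to predict an unlabeled neighbor. We ask how much precision this gives up, and show that for a broad class of populations the loss is bounded by a universal constant. Suppose that units are labeled independently and the predictions are calibrated. Let the residuals consist of shared random effects with arbitrary distributions, plus any Gaussian field with nonnegative partial correlations and equal variances. Then the asymptotic variance of PPI++ is at most $1.2984\ldots$ times that of any regular estimator. This constant is sharp, and it holds for all cluster sizes and labeling rates. It follows from a closed-form lower bound on the semiparametric efficient variance. We also prove that changing the labeling design together with the estimator gains less than a factor of two, and we determine exactly which beta designs can never improve on independent labeling.

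**Keywords:** prediction-powered inference, partially labeled clusters, semiparametric efficiency, design effect, total positivity

## 1 Introduction

When labels are expensive, researchers want to extract as much as possible from each one. Prediction-powered inference (PPI) supplements the labels with machine learning predictions (Angelopoulos et al., 2023), and PPI++ tunes the weight that the predictions receive (Angelopoulos et al., 2024). With independent units and calibrated predictions, this approach attains the semiparametric efficiency bound (Robins et al., 1994; Lee and Kim, 2026).

Broska and Howes (2026) extend PPI++ to clusters that contain both labeled and unlabeled units. They obtain valid standard errors and a formula for comparing labeling designs. Their setting also creates a source of information that independent data lack. In their television application, the intraclass correlation of the outcome is 0.71, so one labeled frame says a great deal about the other frames of its broadcast. PPI++ makes no use of this. Could a better estimator be far more precise?

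Existing theory does not settle the question. Partial labeling is a form of nonmonotone missingness, for which the efficiency bound is the value of an optimization problem over functions and rarely has a closed form (Robins et al., 1994; Berrett, 2024). Classical comparisons of pooled and optimally weighted estimators concern linear weighting. They either deteriorate as the covariance matrix becomes ill-conditioned (Bloomfield and Watson, 1975) or treat particular correlation structures (Mancl and Leroux, 1996).

Our main result is that, with independent labeling and calibrated predictions, Cluster-Robust PPI++ is at least 77% efficient relative to *all* regular estimators. The result covers nested and crossed random effects, random scene changes, and positively dependent Gaussian fields on arbitrary graphs. No regular method can shorten the confidence interval by more than 12.3% in these populations. To our knowledge, this is the first such guarantee that is uniform in the cluster size and the strength of dependence.

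The same argument compares labeling designs. Broska and Howes find in simulations that PPI++ is most precise when labels are spread across clusters. We give the exact degree of concentration beyond which no estimator can recover what their beta designs lose. Finally, we show by example that nonnegative correlations alone do not imply a universal constant.

## 2 Methods

We study the unit-level mean. Section 2.1 recalls the PPI++ estimator and its variance, and Section 2.2 states the assumption on within-cluster dependence. Section 2.3 gives the efficiency guarantee. Section 2.4 compares labeling designs, and Section 2.5 shows what happens without the assumption. Proofs are in the appendix.

### 2.1 The PPI++ estimator

There are $G$ i.i.d. clusters. A generic cluster has random size $m$, predictors $X_1,\dots,X_m$, outcomes $Y_1,\dots,Y_m$, and predictions $f_i=f(X_i)$. The variables $m$, $\sum_i|Y_i|$ and $\sum_i|f_i|$ have finite variance. Write

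$$
\kappa=\mathbb E[m],\qquad \theta^\star=\frac{\mathbb E\sum_iY_i}{\kappa},\qquad \theta^f=\frac{\mathbb E\sum_if_i}{\kappa},\qquad T=\sum_i(Y_i-\theta^\star).
$$

We observe $X=(m,X_1,\dots,X_m)$, a labeled set $S\subseteq[m]=\{1,\dots,m\}$, and the outcomes $Y_S$. Here $X$ is the information available to every estimator. Taking $X_i=f_i$ compares PPI++ with all methods that use the same predictions.

A *design* draws $S$ independently across clusters and, given $m$, independently of the data. Throughout, every unit is labeled with probability $\mu\in(0,1)$, and $r=\mu/(1-\mu)$. In the designs of Broska and Howes, each cluster draws a probability $p$ with mean $\mu$, independently of its size and data. Its units are then labeled independently with probability $p$. Two label indicators in a cluster have correlation $\eta=\operatorname{Var}(p)/(\mu(1-\mu))$. The case $\eta=0$ is *independent labeling*.

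With $n$ labeled and $N$ unlabeled units in total, the PPI++ estimator is

$$
\hat\theta^{\mathrm{PP}}_\lambda=\frac1n\sum_{\text{labeled}}(Y_i-\lambda f_i)+\frac\lambda N\sum_{\text{unlabeled}}f_i .
$$

For any estimator $\hat\theta$, let $V$ denote the variance of the limiting distribution of $\kappa\sqrt G(\hat\theta-\theta^\star)$. Set $\lambda=(1-\mu)\beta$ and $u_i=Y_i-\theta^\star-\beta(f_i-\theta^f)$. By Theorem 1 of Broska and Howes (2026), the value of $V$ for PPI++ is the variance of $T+\sum_i(\mathbf 1\{i\in S\}/\mu-1)u_i$. Power tuning therefore gives

$$
V^{\mathrm{PP}}=\mathbb E[T^2]+\frac1r\min_\beta\Big\{\eta\,\mathbb E\Big(\sum_iu_i\Big)^2+(1-\eta)\,\mathbb E\sum_iu_i^2\Big\}.\tag{1}
$$

To separate the role of the predictions from that of the clusters, let $\gamma_i=\mathbb E[Y_i\mid X]$ and $e_i=Y_i-\gamma_i$. Define

$$
V_X=\mathbb E\Big(\sum_i(\gamma_i-\theta^\star)\Big)^2,\qquad Q=\mathbb E\Big(\sum_ie_i\Big)^2,\qquad Q_s=\mathbb E\sum_ie_i^2 .
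$$

We assume $Q_s>0$ and call $D=Q/Q_s$ the *residual design effect*. Equation (1) becomes

$$
V^{\mathrm{PP}}=V_X+\Big(1+\frac\eta r\Big)Q+\frac{1-\eta}{r}\,Q_s+V_{\mathrm{cal}},\tag{2}
$$

where $V_{\mathrm{cal}}$ is the second term of (1) with $\gamma_i$ in place of $Y_i$. This term is the cost of miscalibration, and it is present even when $m=1$. It vanishes when $\gamma_i$ is a fixed affine function of $f_i$, in which case we call the predictions *calibrated*.

### 2.2 Data generating process for clustered data

We allow two sources of dependence. Any set of units may share a random effect, and the units may also be linked by a Gaussian field.

**Assumption 1.** Given $X$, there are independent uniform variables $U_0$ and $(U_A)_{\emptyset\ne A\subseteq[m]}$ and a random vector $W$ such that

$$
e_i=\sum_{A\ni i}Z_A+W_i,
$$

with the following properties.

1. *Shared effects.* Each $Z_A$ is a square-integrable function of $X$, $U_0$ and $(U_{A'})_{A'\supseteq A}$. Its average over $U_A$, with the other arguments fixed, is zero.
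2. *Gaussian field.* Given $(X,U_0)$, the vector $W$ is independent of $(U_A)$. It is either zero or $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite, may depend on $(X,U_0)$, and satisfies
$$
(\Sigma^{-1})_{ij}\le0\quad\text{and}\quad\Sigma_{ij}\le\Sigma_{jj}\qquad\text{for all }i\ne j.\tag{3}
$$

The researcher does not need to know or estimate this representation.

**Example 1 (Random effects).** Suppose that the residuals are i.i.d. given $X$ and a latent cluster variable. Take $Z_{[m]}$ to be their conditional mean and, for $m\ge2$, take $Z_{\{i\}}=e_i-Z_{[m]}$. Independent nested or crossed random intercepts with any distributions also satisfy the assumption.

**Example 2 (Hidden scenes).** Let $U_0$ generate any random partition of the cluster, and give each block an independent mean-zero value. These are divide-and-color models (Steif and Tykesson, 2019). They include every centered stationary two-state Markov chain with lag-one correlation $\rho\ge0$, because such a chain redraws its state with probability $1-\rho$. They also include the ferromagnetic Ising model without external field on any graph (Edwards and Sokal, 1988).

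**Example 3 (Gaussian fields).** The first condition in (3) says that partial correlations are nonnegative, which is Gaussian total positivity (Karlin and Rinott, 1983). The second is automatic when the variances are equal. By the maximum principle, (3) also holds for any proper conditional autoregression whose coefficients are nonnegative and sum to at most one at each unit.

### 2.3 The efficiency of Cluster-Robust PPI++

We compare PPI++ with all *regular* estimators, meaning those whose limiting distribution is stable under $G^{-1/2}$ perturbations of the cluster distribution (van der Vaart, 1998, Chapter 25). The perturbations need not satisfy Assumption 1. Thus, like PPI++, a competitor must remain valid without a model for the clusters. It may be nonlinear, and it may be tailored to the true population.

**Theorem 1 (Efficiency under independent labeling).** Suppose that Assumption 1 holds and $\eta=0$. Every regular estimator satisfies

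$$
V\ \ge\ V_X+\frac{Q}{1-(1-\mu)^D}.\tag{4}
$$

Consequently,

$$
V^{\mathrm{PP}}\le c^\star V+V_{\mathrm{cal}},\qquad c^\star=\max_{x>0}\Big(1+\frac1x\Big)(1-e^{-x})=1.2984\ldots\tag{5}
$$

For every $\mu$ and every integer $D\ge1$, some population and regular estimator attain (4). The constant $c^\star$ cannot be lowered, even for binary outcomes and calibrated predictions.

The denominator in (4) is the probability that a block of $D$ units receives at least one label. Among all populations in the class with design effect $D$, the labels are therefore most informative when the residuals come in blocks of $D$ identical copies.

**Example 4.** If $m=1$, then $D=1$ and (4) reads $V\ge V_X+Q/\mu$. This is the classical bound for independent data, and (2) shows that calibrated PPI++ attains it.

*Remark 1.* With calibrated predictions, $e_i=u_i$ at the calibration slope $\beta$. Then $V_X$, $Q$ and $Q_s$ are functions of the six moments in Appendix C of Broska and Howes (2026). The pilot study they propose can therefore also estimate (4).

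*Remark 2.* Effects with unequal loadings, such as random slopes, cost one explicit term. Allow each $i\in A$ its own effect $Z_{A,i}$ satisfying part 1 of the assumption. Let $Z_A$ be their average over $A$, and let $L=\mathbb E\sum_A\sum_{i\in A}(Z_{A,i}-Z_A)^2$. The proof applies with $Q_s-L$ in place of $Q_s$ and gives $V^{\mathrm{PP}}\le c^\star V+V_{\mathrm{cal}}+L/r$.

### 2.4 Design choices

A researcher may change the design as well as the estimator. Let $V_0^{\mathrm{PP}}$ and $V_{\mathrm{cal},0}$ be the quantities in (2) at $\eta=0$. A *beta design* draws $p$ from the beta distribution with the given $\mu$ and $\eta\in(0,1)$.

**Theorem 2 (Comparison across designs).** Suppose that Assumption 1 holds.

(a) Every regular estimator under every design satisfies
$$
V_0^{\mathrm{PP}}\le(2-\mu)V+V_{\mathrm{cal},0}.
$$
Equality is possible whenever $1/\mu$ is an integer.

(b) Under a beta design, the inequality $V_0^{\mathrm{PP}}\le V+V_{\mathrm{cal},0}$ holds for all such populations and all regular estimators if and only if
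$$
\eta\ \ge\ \frac{\mu}{1+\mu}.
$$

When labels are scarce, even slight concentration thus loses more than the best estimator can recover. If labels have already been collected unevenly, however, changing the estimator can be worthwhile.

**Theorem 3 (Efficiency under uneven labeling).** Fix any distribution of $p$. Over populations satisfying Assumption 1 with $W=0$, and regular estimators under this design, the supremum of $(V^{\mathrm{PP}}-V_{\mathrm{cal}})/V$ is

$$
\Gamma=\sup_{d\in\{1,2,\dots\}}\Big(1+\frac\eta r+\frac{1-\eta}{rd}\Big)\big(1-\mathbb E(1-p)^d\big).
$$

Moreover, $\nu\le\Gamma\le c^\star\nu$, where $\nu=\mathbb P(p>0)\,\mathbb E[p^2]/\mu^2$.

The quantity $\nu$ is the unequal-weighting factor of Kish (1965), applied to the nonzero labeling probabilities. It equals one when $p$ takes only one nonzero value, so these two-stage designs keep the 77% guarantee for shared effects. It equals $1+\eta/r$ for beta designs. Two designs with the same $(\mu,\eta)$ have the same PPI++ variance, but they can leave very different room for improvement.

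### 2.5 General dependence

Some restriction on the dependence is necessary. If $m=2$ and $Y_2=-Y_1$, an estimator based on complete pairs has zero variance. Excluding negative correlation is still not enough.

**Proposition 1.** Let $\eta=0$, and replace Assumption 1 by the condition $D\ge1$. Then $V^{\mathrm{PP}}\le V/\mu+V_{\mathrm{cal}}$ for every regular estimator. The factor $1/\mu$ cannot be lowered, even for pairwise independent binary outcomes and calibrated predictions.

## 3 Application to a Model of Video Data

Consider binary outcomes and predictions, as in the television application. Divide each broadcast into unobserved scenes of arbitrary lengths, with the outcome and prediction constant in each scene. Given $X$ and the scenes, suppose that scenes are misclassified independently, with a probability that depends only on the prediction. This is an instance of Example 2. The predictions are calibrated because every function of a binary variable is affine.

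Table 1 evaluates Theorem 1 when 5% of frames are labeled. These are values of the bound and do not come from a reanalysis of the television data.

*Table 1. Largest possible loss of PPI++ under independent labeling with $\mu=0.05$. The loss is smaller when $V_X>0$.*

| Residual design effect $D$ | 1 | 5 | 10 | 20 | 36 | 100 | 400 |
|---|---|---|---|---|---|---|---|
| Ratio of variances | 1.00 | 1.09 | 1.16 | 1.25 | 1.29 | 1.18 | 1.05 |
| Ratio of interval widths | 1.00 | 1.04 | 1.08 | 1.12 | 1.13 | 1.09 | 1.02 |

The loss peaks when a block of $D$ frames expects about 1.8 labels. Shorter blocks are rarely labeled twice, and longer blocks receive nearly equal numbers of labels.

At this labeling rate, Theorem 2 shows that no regular estimator under a beta design with $\eta\ge1/21$ improves on PPI++ with independent labeling. Under the beta design with $\eta=0.5$, the worst-case loss of PPI++ is at least 1.78 for clusters of 18 frames. Its supremum over all cluster sizes is at least 10.5.

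## 4 Conclusion

For a wide range of positively dependent populations, pooling the labels costs little. With independent labeling and calibrated predictions, a better estimator can reduce the variance of Cluster-Robust PPI++ by at most 23%. Changing the design as well cannot halve it.

Several questions remain. First, the analysis does not cover general non-Gaussian totally positive distributions, such as Ising models with an external field. We do not know whether a universal constant holds for these when the marginals are equal. Second, Theorem 3 is proved only for shared effects. Finally, the results are asymptotic in the number of clusters, concern the mean, and exclude labeling rules that depend on the data.

# Appendix

## A Variance bounds for general designs

This appendix reduces the lower bounds to a condition on the design alone. Appendix B verifies the condition for each design in the main text.

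### A.1 The information inequality

Let $\psi$ be a mean-zero, square-integrable function of a cluster and its latent variables, and let $O=(X,S,Y_S)$. We use the following standard consequence of the convolution theorem. Every regular estimator satisfies

$$
V\ \ge\ \frac{(\mathbb E[\psi T])^2}{\mathbb E\big[\mathbb E[\psi\mid O]^2\big]}.\tag{6}
$$

To obtain (6), tilt the population by a density proportional to $2/(1+e^{-2\tau\psi})$. This path is differentiable in quadratic mean at $\tau=0$ with score $\psi$, and the score of $O$ is $\mathbb E[\psi\mid O]$. The derivative of $\theta^\star$ along the path is $\mathbb E[\psi T]/\kappa$. The convolution theorem bounds the limiting variance below by the squared derivative divided by the Fisher information (van der Vaart, 1998, Example 25.16, Theorem 25.20 and Lemma 25.34).

### A.2 Admissible pairs

For $a,b\ge0$, define a seminorm on $\mathbb R^m$ by

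$$
\|x\|^2=a\Big(\sum_ix_i\Big)^2+b\sum_ix_i^2,
$$

and let $\langle\cdot,\cdot\rangle$ be the associated bilinear form. A *chain* is a sequence $A_1\subset\dots\subset A_m=[m]$ with $|A_k|=k$.

Call $(a,b)$ *admissible* for a design if, for each $m$, there are real numbers $F_S(A)$, indexed by $S,A\subseteq[m]$, with $F_S(\emptyset)=0$ and the following two properties.

- **(F1)** $F_S(A)=a|A|+b$ whenever $A\cap S\ne\emptyset$.
- **(F2)** For every chain and all real $c_1,\dots,c_m$,
$$
\mathbb E_S\Big(\sum_kc_kF_S(A_k)\Big)^2\le\Big\|\sum_kc_k\mathbf 1_{A_k}\Big\|^2 .
$$

Taking only one nonzero $c_k$ shows that an admissible pair satisfies

$$
(a|A|+b)\,\mathbb P(A\cap S\ne\emptyset)\le|A|\qquad\text{for all }A.\tag{7}
$$

**Proposition 2.** Suppose that Assumption 1 holds and $(a,b)$ is admissible. Then every regular estimator satisfies

$$
V\ge V_X+aQ+bQ_s .
$$

If $W=0$, condition (7) can replace admissibility.

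The next lemma handles the Gaussian field. Its proof combines the extension of set functions due to Lovász (1983) with the classical fact that contractions reduce Dirichlet energy.

**Lemma 1.** Let $\Sigma$ be positive definite and satisfy (3), and let $(a,b)$ be admissible. Put $v=(\Sigma_{ii})_i$ and $h=a\Sigma\mathbf 1+bv$. Then

$$
\mathbb E_S\big[h_S^\top\Sigma_{SS}^{-1}h_S\big]\le a\,\mathbf 1^\top\Sigma\mathbf 1+b\operatorname{Tr}\Sigma,
$$

where the quadratic form is zero for $S=\emptyset$.

*Proof.* We first extend $F_S$ to $\mathbb R^m$. Given $x$, order its coordinates so that $x_{i_1}\ge\dots\ge x_{i_m}$. Put $A_k=\{i_1,\dots,i_k\}$ and $A_0=\emptyset$, and define

$$
\Phi_S(x)=\sum_{k=1}^mx_{i_k}\big(F_S(A_k)-F_S(A_{k-1})\big).
$$

The value does not depend on how ties are broken, because the terms for tied coordinates telescope. Hence $\Phi_S$ is continuous and positively homogeneous. On each closed cone given by an ordering, it agrees with the linear map that sends $\mathbf 1_{A_k}$ to $F_S(A_k)$.

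The vectors $\mathbf 1_{A_k}$ form a basis. Property (F2) therefore says that each of these linear maps is a contraction from $(\mathbb R^m,\|\cdot\|)$ into the square-integrable functions of $S$. Split the segment from $x$ to $x'$ at the boundaries of the cones and apply the triangle inequality. This gives

$$
\mathbb E_S\big(\Phi_S(x)-\Phi_S(x')\big)^2\le\|x-x'\|^2.\tag{8}
$$

Next, let $\sigma_j$ be the $j$th column of $\Sigma$, and set $\tilde h_j=\Phi_S(\sigma_j)$. Suppose that $j\in S$. By (3), the ordering of $\sigma_j$ can start with $j$, so every $A_k$ with $k\ge1$ meets $S$. Property (F1) then gives

$$
\tilde h_j=a\sum_i\Sigma_{ij}+b\Sigma_{jj}=h_j .
$$

Thus $\tilde h_S=h_S$. With $K=\Sigma^{-1}$, it follows that

$$
h_S^\top\Sigma_{SS}^{-1}h_S\le\tilde h^\top K\tilde h.\tag{9}
$$

Indeed, for fixed $S$ and $W\sim\mathcal N(0,\Sigma)$, the right side is the variance of $\tilde h^\top KW$. The left side is the variance of its conditional expectation given $W_S$.

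A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So $z=\Sigma\mathbf 1$ has positive entries, and $Kz=\mathbf 1$. Expanding the squares verifies that, for every $x$,

$$
x^\top Kx=\sum_{i<j}(-K_{ij})z_iz_j\Big(\frac{x_i}{z_i}-\frac{x_j}{z_j}\Big)^2+\sum_i\frac{x_i^2}{z_i}.\tag{10}
$$

All coefficients on the right are nonnegative. Apply (10) to $\tilde h$, noting that $\tilde h_i/z_i=\Phi_S(\sigma_i/z_i)$ and $\Phi_S(0)=0$. By (8),

$$
\begin{aligned}
\mathbb E_S[\tilde h^\top K\tilde h]
&\le\sum_{i<j}(-K_{ij})z_iz_j\Big\|\frac{\sigma_i}{z_i}-\frac{\sigma_j}{z_j}\Big\|^2+\sum_i\frac{\|\sigma_i\|^2}{z_i}\\
&=\sum_{i,j}K_{ij}\langle\sigma_i,\sigma_j\rangle\\
&=\operatorname{Tr}\big(K\Sigma(a\mathbf 1\mathbf 1^\top+bI)\Sigma\big)=a\,\mathbf 1^\top\Sigma\mathbf 1+b\operatorname{Tr}\Sigma .
\end{aligned}
$$

The second line uses the same expansion as (10). Combining this with (9) proves the lemma. ∎

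### A.3 Proof of Proposition 2

We bound the information in the labels by revealing every effect that touches a labeled unit. Latent clusters are used in a related way to study sparse reconstruction by Galicza and Pete (2024).

Let $T_X=\sum_i(\gamma_i-\theta^\star)$, so that $T=T_X+\sum_A|A|Z_A+\mathbf 1^\top W$. With $h$ as in Lemma 1, choose the score

$$
\psi=T_X+\sum_A(a|A|+b)Z_A+h^\top\Sigma^{-1}W .
$$

Terms involving $W$ or $\Sigma$ are omitted when $W=0$.

Given $(X,U_0)$, the effects $Z_A$ are centered and uncorrelated. To see this, take $A\ne A'$, labeled so that $A\not\supseteq A'$. Then $Z_{A'}$ does not depend on $U_A$, and averaging $Z_AZ_{A'}$ over $U_A$ gives zero. The effects are also conditionally independent of $W$. Hence

$$
Q=\mathbb E\Big[\sum_A|A|^2Z_A^2+\mathbf 1^\top\Sigma\mathbf 1\Big],\qquad
Q_s=\mathbb E\Big[\sum_A|A|Z_A^2+\operatorname{Tr}\Sigma\Big].
$$

By (3), $(Kv)_i\le\sum_jK_{ij}\Sigma_{ji}=1$, so $v^\top Kv\le\operatorname{Tr}\Sigma$. Together with the last display, this shows that $\psi$ is square integrable. It has mean zero, and

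$$
\mathbb E[\psi T]=V_X+\mathbb E\Big[\sum_A(a|A|+b)|A|Z_A^2+\mathbf 1^\top h\Big]=V_X+aQ+bQ_s=:R .
$$

Let $O^+$ consist of $X$, $U_0$, $S$, $W_S$ and all $U_A$ with $A\cap S\ne\emptyset$. If $A$ meets $S$, so does every superset of $A$, and $O^+$ determines $Z_A$. In particular, $O^+$ determines $O$. If $A$ misses $S$, averaging over $U_A$ gives $\mathbb E[Z_A\mid O^+]=0$. Therefore

$$
\mathbb E[\psi\mid O^+]=T_X+\sum_{A\cap S\ne\emptyset}(a|A|+b)Z_A+h_S^\top\Sigma_{SS}^{-1}W_S .
$$

Jensen's inequality and orthogonality give

$$
\mathbb E\big[\mathbb E[\psi\mid O]^2\big]\le V_X+\mathbb E\sum_A(a|A|+b)^2\,\mathbb P(A\cap S\ne\emptyset\mid m)\,Z_A^2+\mathbb E\big[h_S^\top\Sigma_{SS}^{-1}h_S\big].
$$

Apply (7) to the second term. Apply Lemma 1, conditionally on $(X,U_0)$, to the third. The right side is then at most $R$, and (6) gives $V\ge R$. When $W=0$, only (7) was used. ∎

## B Proofs

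### B.1 Three families of admissible pairs

The first two constructions have a common form. For $a,b>0$ and a function $w$ with $w(0)=1$, let

$$
F_S(A)=(a|A|+b)\big(1-w(|A|)\,\mathbf 1\{A\cap S=\emptyset\}\big).
$$

Then $F_S(\emptyset)=0$ and (F1) holds. Fix a chain, and define

$$
M_k=1-w(k)\,\mathbf 1\{A_k\cap S=\emptyset\},\qquad s(x)=\frac{x}{ax+b}.
$$

For $k\le l$, we have $\langle\mathbf 1_{A_k},\mathbf 1_{A_l}\rangle=(ak+b)(al+b)s(k)$. So (F2) holds if the matrix

$$
\Delta_{kl}=s(\min\{k,l\})-\mathbb E[M_kM_l],\qquad1\le k,l\le m,\tag{11}
$$

is positive semidefinite.

**Lemma 2.** Let $H(x)=1-(1-\mu)^x$. Under independent labeling, for every real $D>0$ there is an admissible pair with $aD+b=D/H(D)$.

*Proof.* Choose

$$
a=\frac{H(D)-DH'(D)}{H(D)^2},\qquad b=\frac{D^2H'(D)}{H(D)^2}.
$$

Both are positive because $H$ is increasing and strictly concave with $H(0)=0$. Direct substitution gives $aD+b=D/H(D)$, $s(D)=H(D)$ and $s'(D)=H'(D)$. Put $q=1-H(D)$, and define

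$$
w(x)=\frac{s(D)-s(x)}{H(D)-H(x)},\qquad
\omega(x)=\frac1{s(D)-s(x)}-\frac1{H(D)-H(x)} .
$$

Since $s'(D)=H'(D)>0$, both functions extend analytically across $x=D$. They satisfy $w(0)=w(D)=1$ and $\omega(0)=0$.

We claim that $\omega$ is strictly increasing. Let $t=-\log(1-\mu)$. The explicit forms of $s$ and $H$ give

$$
\begin{aligned}
(s(D)-s(x))^2&=s'(D)s'(x)(D-x)^2,\\
(H(D)-H(x))^2&=H'(D)H'(x)\,\frac{\sinh^2(t(D-x)/2)}{(t/2)^2}.
\end{aligned}
$$

For $x\ne D$, it follows that

$$
\omega'(x)=\frac1{H'(D)}\left(\frac1{(D-x)^2}-\frac{(t/2)^2}{\sinh^2(t(D-x)/2)}\right)>0,
$$

because $|\sinh y|>|y|$ for $y\ne0$. This proves the claim. Moreover,

$$
\lim_{x\to\infty}\omega(x)=\frac1q-\frac1{1/a-s(D)}<\frac1q .
$$

Thus $\rho(x)=1/\omega(x)-q$ is positive and decreasing on $(0,\infty)$.

We now compute (11). The set $A_k$ misses $S$ with probability $1-H(k)$. For $k\le l$,

$$
\mathbb E[M_kM_l]=1-w(k)(1-H(k))-(1-w(k))\,w(l)(1-H(l)).
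$$

The definition of $w$ gives $w(x)(1-H(x))=q\,w(x)+s(D)-s(x)$. Substitute this identity, write $\chi=1-w$, and use $1-s(D)=q$. The result is

$$
\mathbb E[M_kM_l]=s(k)+q\,\chi(k)\chi(l)-\chi(k)\big(s(D)-s(l)\big).
$$

Finally, $\chi(l)=(s(D)-s(l))\,\omega(l)$. Hence, for all $k$ and $l$,

$$
\Delta_{kl}=\chi(k)\chi(l)\min\{\rho(k),\rho(l)\}.
$$

The matrix $\min\{\rho(k),\rho(l)\}$ is the covariance of Brownian motion at the times $\rho(k)$. So $\Delta$ is positive semidefinite. ∎

**Lemma 3.** Consider a design with cluster probability $p$, and let $q_k=\mathbb E(1-p)^k$ with $q_0=1$. If $(1+rk)q_k$ is nondecreasing in $k\ge0$, then $(1,1/r)$ is admissible.

*Proof.* Take $w(k)=1/((1+rk)q_k)$, which is nonincreasing with $w(0)=1$. Let $J$ be independent of $S$, with values in $\{1,2,\dots,\infty\}$ and $\mathbb P(J>k)=w(k)$. Let $I_k$ indicate the event that $A_k$ meets $S$ or $J\le k$. These events increase with $k$, and

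$$
\mathbb E[I_k]=1-w(k)q_k=\frac{rk}{1+rk}=s(k).
$$

Thus $\mathbb E[I_kI_l]=s(\min\{k,l\})$. Since $M_k=\mathbb E[I_k\mid S]$, the matrix (11) equals $\mathbb E[\operatorname{Cov}(I\mid S)]$, which is positive semidefinite. ∎

**Lemma 4.** The pairs $(1,0)$ and $(0,1/\mu)$ are admissible for every design.

*Proof.* For the first pair, take $F_S(A)=|A|$, which gives equality in (F2). For the second, take $F_S(A)=\mathbf 1\{A\cap S\ne\emptyset\}/\mu$, and let $x=\sum_kc_k\mathbf 1_{A_k}$. Then $\sum_kc_kF_S(A_k)=x_i/\mu$, where $i$ is the first labeled unit in the chain. The sum is zero if no unit is labeled. Each unit is the first labeled one with probability at most $\mu$, so the second moment is at most $\sum_ix_i^2/\mu$. ∎

### B.2 The extremal population

Let every cluster have size $d$, and let $Y_1=\dots=Y_d$ be a uniform random sign. Let $X_i=f_i$ be independent coin flips, unrelated to the outcomes. Assumption 1 holds with $W=0$, and

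$$
V_X=V_{\mathrm{cal}}=0,\qquad Q=d^2,\qquad Q_s=d .
$$

Suppose that the design is invariant under permutations of the units. Let $\bar Y_S$ be the mean of the observed labels in a cluster, and estimate the cluster total by

$$
\frac{m\,\bar Y_S\,\mathbf 1\{S\ne\emptyset\}}{\mathbb P(S\ne\emptyset\mid m)} .
$$

This is unbiased given any values of the outcomes. Sum over clusters and divide by the total number of units. The resulting ratio of sample means is consistent in every population. In the present one it is regular, with

$$
V=\frac{d^2}{\mathbb P(S\ne\emptyset)}.\tag{12}
$$

### B.3 Proof of Theorem 1

Apply Proposition 2 with the pair from Lemma 2 at $D=Q/Q_s$. Since $aQ+bQ_s=Q_s(aD+b)=Q/H(D)$, this proves (4).

For every $y\in(0,1]$ and real $d>0$,

$$
\Big(1+\frac{1-y}{yd}\Big)\big(1-(1-y)^d\big)\le c^\star.\tag{13}
$$

This is immediate for $y=1$. Otherwise, put $x=-d\log(1-y)$ and note that $x\le dy/(1-y)$. Equations (2), (13) and (4) now give

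$$
V^{\mathrm{PP}}-V_{\mathrm{cal}}=V_X+Q\Big(1+\frac1{rD}\Big)\le V_X+\frac{c^\star Q}{H(D)}\le c^\star V .
$$

Equation (12) with $d=D$ attains (4). In that population,

$$
\frac{V^{\mathrm{PP}}}{V}=\Big(1+\frac1{rd}\Big)\big(1-(1-\mu)^d\big).
$$

Let $d\to\infty$ with $\mu=x^\star/d$, where $x^\star\approx1.793$ is the maximizer in (5). The ratio converges to $c^\star$. ∎

### B.4 Proof of Theorem 2

For (a), Lemma 4 and Proposition 2 give $V\ge V_X+Q$ and $V\ge Q_s/\mu$. Hence

$$
V_0^{\mathrm{PP}}-V_{\mathrm{cal},0}=(V_X+Q)+(1-\mu)\frac{Q_s}\mu\le(2-\mu)V .
$$

For equality, use the population of Section B.2 with $d=1/\mu$, and label one uniformly chosen unit in each cluster. Then $V=d^2$ and $V_0^{\mathrm{PP}}=d^2+d/r=(2-\mu)d^2$.

For (b), write $p\sim\mathrm{Beta}(\alpha,\alpha/r)$, so that $\eta=\mu/(\alpha+\mu)$. The condition $\eta\ge\mu/(1+\mu)$ is equivalent to $\alpha\le1$. The moments of the beta distribution satisfy

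$$
\frac{q_{k+1}}{q_k}=1-\frac1{1/\mu+k/\alpha}.
$$

At $\alpha=1$ this ratio equals $(1+rk)/(1+r(k+1))$. It is constant in $\alpha$ for $k=0$ and strictly decreasing in $\alpha$ for $k\ge1$.

If $\alpha\le1$, then $(1+rk)q_k$ is nondecreasing. Lemma 3 and Proposition 2 give $V\ge V_X+Q+Q_s/r$, which is the required inequality.

If $\alpha>1$, then $q_2<1/(1+2r)$. Equation (12) with $d=2$ gives

$$
V=\frac4{1-q_2}<4+\frac2r=V_0^{\mathrm{PP}}
$$

in a population with $V_{\mathrm{cal},0}=0$. ∎

### B.5 Proof of Theorem 3

Let

$$
a_0=1+\frac\eta r=\frac{\mathbb E[p^2]}{\mu^2},\qquad b_0=\frac{1-\eta}r=\frac{\mu-\mathbb E[p^2]}{\mu^2}.
$$

The term with $d=1$ shows that $\Gamma\ge1$. By the definition of $\Gamma$, the pair $(a_0/\Gamma,b_0/\Gamma)$ satisfies (7). Proposition 2 and (2) give

$$
\Gamma V\ge V_X+a_0Q+b_0Q_s=V^{\mathrm{PP}}-V_{\mathrm{cal}} .
$$

By (12), the population of Section B.2 attains the $d$th term of the supremum. This proves the first claim.

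Let $\pi=\mathbb P(p>0)$ and $y=\mu/\pi$. Letting $d\to\infty$ gives $\Gamma\ge a_0\pi=\nu$. Jensen's inequality, conditionally on $p>0$, gives

$$
1-\mathbb E(1-p)^d\le\pi\big(1-(1-y)^d\big)\qquad\text{and}\qquad\mathbb E[p^2]\ge\mu y .
$$

The second inequality implies $b_0/a_0\le(1-y)/y$. Applying (13) yields $\Gamma\le c^\star a_0\pi=c^\star\nu$. ∎

### B.6 Proof of Proposition 1

Taking $\psi=T$ in (6) gives $V\ge V_X+Q$. If $Q_s\le Q$, then (2) gives $V^{\mathrm{PP}}-V_{\mathrm{cal}}\le V_X+Q/\mu\le V/\mu$.

For sharpness, we use the standard parity construction of pairwise independent variables. Index $m=2^k-1$ units by the nonempty sets $I\subseteq[k]$. Let $Y_I=\prod_{j\in I}\zeta_j$, where the $\zeta_j$ are independent uniform signs. Take the predictions as in Section B.2. Then $V_X=V_{\mathrm{cal}}=0$ and $Q=Q_s=m$, so $V^{\mathrm{PP}}=m/\mu$.

For each $I$, the other units split into $(m-1)/2$ pairs $\{J,J\triangle I\}$, and each pair has product $Y_I$. Fix an order of these pairs. Let $\hat Y_I$ be the sign of the product for the first fully labeled pair, or zero if there is none. Estimate the cluster total by

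$$
\hat T=\sum_I\Big(\hat Y_I+\frac{\mathbf 1\{I\in S\}}\mu(Y_I-\hat Y_I)\Big),
$$

using $\hat Y_I=0$ for clusters of any other size. Since $\hat Y_I$ does not depend on whether $I$ is labeled, $\hat T$ is unbiased given any values of the outcomes. As in Section B.2, it yields a regular estimator, here with $V=m+\mathbb E(\hat T-T)^2$.

In this population, $|\hat T-T|\le m/\mu$, and $\hat T=T$ unless some unit has no fully labeled pair. A union bound gives

$$
\mathbb E(\hat T-T)^2\le\frac{m^3}{\mu^2}(1-\mu^2)^{(m-1)/2},
$$

which tends to zero as $k\to\infty$. Hence $V^{\mathrm{PP}}/V\to1/\mu$. ∎
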